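# CANCELLATION TO EVERY ORDER IN SEMIALGEBRAIC CONVEX STOCHASTIC PROGRAMMING WITHOUT UNIQUE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider bounding the optimal value of a convex stochastic program, or the optimality gap of a candidate, from $n$ independent and identically distributed observations. The cancellation theorem of Chu, Hunter, and Pasupathy supplies a distribution-free limit for this task, but it needs asymptotically Gaussian errors and gives no rate. We construct a randomized rank statistic from the values of batch problems, whose number may grow arbitrarily slowly. Suppose the program has a compact domain and a Slater point, is semialgebraic, and depends in a Lipschitz way on the mean of a random vector with $\nu\ge3$ moments. Then the statistic is within $n^{-(\nu-2)/2+o(1)}$ of a uniform law in total variation. If all moments are finite, the error is smaller than every power of $n$. Primal and dual solutions may be non-unique, constraints may be estimated, and the data may be discrete. The resulting confidence bounds can be made to agree to first order with oracle bounds. The rate holds for each fixed problem, not uniformly. We also give a convex program, not semialgebraic, for which no root-$n$ interval attains any prescribed rate at every Gaussian data distribution.

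**Keywords.** solution validation; cancellation; batching; coverage error; extrapolation; resolution of singularities.

## 1. Introduction

A decision-maker holding a candidate solution to a stochastic program wants to know how far it is from optimal. A confidence bound answers this question only as well as its actual coverage matches its nominal level. We ask how close that match can be made when the program is degenerate, for example when it has several solutions, several multipliers, or a singular Hessian.

Our starting point is the cancellation theorem of Chu, Hunter, and Pasupathy [8, Theorem 5.1]. Following Schruben [25] and Glynn and Iglehart [11], they divide the error of a sampled primal, dual, or optimal value by a resampling functional $\psi$. The unknown variance cancels, leaving a known functional of Brownian motion.

Degeneracy affects this theorem in two ways. Its proof for the optimal value uses a unique solution, and the conclusion can fail otherwise (Example 2.1). Even with a unique solution, convergence can be as slow as an arbitrarily small power of $n$, whatever $\psi$ is used (Example 2.2). We overcome both difficulties for a class of programs that includes these examples.

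### 1.1. Perspective

With several solutions, the scaled error of the sample optimal value converges to the minimum of a Gaussian process [26]. First-order inference is available through subsampling [9, 18, 23], modified bootstraps [10], bagging bounds [20], and, for linear programs, test inversion [7]. Paul and Kuchibhotla [22] show that a fixed number of resamples suffices for first-order validity.

Higher-order theory mostly concerns estimators with Gaussian limits and Edgeworth expansions. In that setting, He and Lam [14] obtain coverage errors $O(n^{-1/2})$ for one-sided batching intervals and $O(n^{-1})$ for symmetric ones. He, Lam, and Yan [15] reach $O(n^{-1})$ and $O(n^{-2})$ with few bootstrap resamples. Bootstrap iteration reaches any order for smooth functions of means under Cramér's condition [12].

Degenerate programs fall outside these results, because their values are not smooth functions of the data. We know of no earlier method with coverage error of arbitrarily high order for such programs.

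### 1.2. Extrapolated resampling and cancellation

We cancel the whole law of the error by ranking the error of one large batch among replicates built from smaller batches. Small batches have a slightly different error law. We therefore draw each replicate from a signed mixture over several batch sizes, with coefficients that eliminate the differences. After slight smoothing, the mixture is a probability distribution except on a very rare event. Resolution of singularities identifies the differences to be eliminated: they are rational powers of the batch size times powers of its logarithm.

Several ingredients are borrowed. Estimates among which the target has a uniform rank are Hartigan's typical values [13]. Richardson extrapolation of resampling distributions appears in [3, 5]. Random weights go back to [24], and added noise is used against lattice effects in [19]. Combining resolution with the Mellin transform is the method of Atiyah [2], used in statistics by Watanabe [27]. Our contribution is the construction of the replicates and the proof that they are accurate to every order at degenerate programs.

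### 1.3. Paper organization

Section 2 defines the problems and the procedure, and Section 3 summarizes the results. Section 4 collects assumptions and cited tools. Section 5 proves the theorems, Section 6 verifies the main assumption for two problem classes, and Section 7 concludes.

## 2. Problem setting

### 2.1. The true primal and dual problems

For convex functions $f_0,\dots,f_r$ on a convex set $\mathcal D\subseteq\mathbb R^q$, let

$$p^*=\min_{x\in\mathcal X}f_0(x),\qquad \mathcal X=\{x\in\mathcal D: f_i(x)\le0,\ i=1,\dots,r\},\tag{P}$$

with solution set $\mathcal X^*$. The dual function is $g(y)=\inf_{x\in\mathcal D}\{f_0(x)+\sum_iy_if_i(x)\}$ for $y\ge0$. Given fixed candidates $\bar x$ and $\bar y$, the *target* $\theta$ is any one of the following quantities, assumed finite:

$$f_0(\bar x),\qquad g(\bar y),\qquad p^*,\qquad f_0(\bar x)-p^*.$$

The first three are those of [8, Theorem 5.1].

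### 2.2. The sample-path problems

The functions $f_i$ depend on the law of a random element $\xi$, of which we observe independent and identically distributed (iid) copies. Let $v_1,v_2,\dots$ be iid uniform on $[-1,1]$ and independent of the data. For $\tau\in[0,1/2]$, put $\omega_j=1+\tau v_j$.

The estimator $\hat\theta_{m,\tau}$ is the target computed with the law of $\xi$ replaced by

$$\sum_{j=1}^m\omega_j\delta_{\xi_j}\Big/\sum_{j=1}^m\omega_j.$$

We assume it is measurable and set it to zero when it is undefined or infinite. For $\tau=0$ this is the ordinary sample-path estimator. Write $Y_{m,\tau}=\sqrt m(\hat\theta_{m,\tau}-\theta)$.

### 2.3. Example formulations

In both examples $\mathcal X=[-1,1]$, $f_0(x)=\mathrm EF_0(x,\xi)$, $\xi=(\xi',\xi'')$ is standard normal, and $p^*=0$. Let $p_n^*$ be the ordinary sample optimal value. The theorem in [8] concerns $(p_n^*-p^*)/\psi$ with $\psi>0$, and its limit is positive with probability $1/2$.

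**Example 2.1 (Several solutions).** If $F_0(x,\xi)=x\xi'$, then $p_n^*=-|\bar\xi'_n|$. The ratio is never positive, so it cannot have that limit. □

**Example 2.2 (A flat minimum).** Let $F_0(x,\xi)=x^{2j}/(2j)+x\xi'+\xi''$ for an integer $j\ge1$. Outside an exponentially unlikely event,

$$\sqrt n\,p_n^*=Z''-\Big(1-\frac1{2j}\Big)n^{-1/(4j-2)}|Z'|^{2j/(2j-1)},$$

where $Z',Z''$ are independent standard normals. Thus $\Pr(p_n^*\le p^*)-1/2$ has exact order $n^{-1/(4j-2)}$. No choice of $\psi$ gives faster convergence in Kolmogorov distance. □

### 2.4. Extrapolated batch estimators

Choose deterministic integers $B=B_n$ and $k=k_n$ and a smoothing level $s=s_n$ such that, for large $n$,

$$1\le B\le\log n,\qquad 1\le k\le\log\log n,\qquad \frac1{\log\log n}\le s\le\frac12.\tag{2.1}$$

Put $L=k^2+1$, $Q=\lceil\exp((\log n)^{3/4})\rceil$, and

$$m_\ell=Q^{L-\ell}\Big\lfloor\frac n{Q^L+2BQ^{L-1}}\Big\rfloor,\qquad \ell=0,\dots,L.$$

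Then $m_0/n\to1$, $m_L=n^{1-o(1)}$, and $m_0+B\sum_{\ell\ge1}m_\ell\le n$.

Form disjoint batches: one of size $m_0$, and one of size $m_\ell$ for each pair $(b,\ell)$ with $1\le b\le B$ and $1\le\ell\le L$. Compute their estimates $\hat\theta_0$ and $\hat\theta_{b\ell}$, using independent weights and a common $\tau\in\{0,s\}$.

Define extrapolation coefficients by

$$\Pi(z):=(1-z)\prod_{i,j=1}^k(1-Q^{-i/j}z)=1-\sum_{\ell=1}^Lc_\ell z^\ell.\tag{2.2}$$

They sum to one, and for large $n$,

$$\eta_n:=|c_1-1|+\sum_{\ell\ge2}|c_\ell|\le2\big((1+Q^{-1/k})^{k^2}-1\big)\le4k^2Q^{-1/k}\to0.\tag{2.3}$$

Let $K(x)=1/(1+e^{-x})$. Independently of everything else, draw $\zeta$ with distribution function $K$ and iid uniforms $u_1,\dots,u_B$ on $(0,1)$. Set

$$x_{b\ell}(t)=\zeta+\frac{\sqrt{m_0}(t-\hat\theta_0)-\sqrt{m_\ell}(t-\hat\theta_{b\ell})}{s},\qquad C_b(t)=\sum_{\ell=1}^Lc_\ell K(x_{b\ell}(t)).$$

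Each $C_b$ is continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$. The *replicates* and the *rank statistic* are

$$\vartheta_b=\inf\{t:C_b(t)\ge u_b\},\qquad R_n=\#\{b:\vartheta_b\le\theta\}.\tag{2.4}$$

The replicates are finite and satisfy $C_b(\vartheta_b)=u_b$. Write $\vartheta_{(1)}\le\dots\le\vartheta_{(B)}$ for their ordered values. The procedure sees the program only through $1+B(k^2+1)$ batch estimates.

## 3. Summary of main results and contributions

Our main result is Theorem 5.1(2). Suppose the estimator is, up to a negligible remainder, a Lipschitz semialgebraic function of the average of a vector with $\nu\ge3$ moments. With $\tau=s$ and $k_n\to\infty$,

$$d_{\rm TV}\big(R_n,\mathrm{Unif}\{0,\dots,B\}\big)\le n^{-(\nu-2)/2+o(1)}.$$

The procedure needs no knowledge of the function, the vector, or $\nu$. One-sided and two-sided confidence bounds inherit this rate (Corollary 5.1). In Examples 2.1 and 2.2, their coverage error is smaller than every power of $n$.

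The accuracy has no first-order cost. If $B_n\to\infty$ and $s_n\to0$, the bounds agree to $o_p(n^{-1/2})$ with those based on the unknown limiting quantiles, provided those quantiles are unique (Theorem 5.1(3)).

Without semialgebraic structure, the unweighted procedure with fixed $B$ and $s$ still has a distribution-free limit whenever the scaled estimation error converges weakly (Theorem 5.1(1)). This first-order fact is a form of subsampling [22, 23], and we do not claim it as new. Theorem 5.2 shows that convexity alone cannot supply a rate.

## 4. Preliminaries

### 4.1. Notation and terminology

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is. Minimizing a semialgebraic function over a semialgebraic family of sets gives a semialgebraic function, and bounded semialgebraic functions of one variable have one-sided limits [6].

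For a Schwartz function $f$, put $\|f\|_M=\max_{|\beta|\le M}\sup_v(1+\|v\|)^M|\partial^\beta f(v)|$. For a multi-index $a$, put $t^a=\prod_it_i^{a_i}$. Positive constants $c,C$ may change between occurrences and may depend on the problem. They do not depend on $n,m,s,\tau$.

### 4.2. Standing assumptions

The first assumption is used for first-order statements.

**Assumption 4.1 (Weak limit).** $Y_{m,0}\xrightarrow{\rm d}Y$ for some real random variable $Y$.

With deterministic constraints, this holds whenever the minimizations can be confined to a compact set on which the functions are continuous and the scaled objective error converges weakly in the uniform norm [26]. This is the setting of the proof in [8]. If the limit process is $\mathbb G$ and $\theta=p^*$, then $Y=\min_{\mathcal X^*}\mathbb G$.

**Assumption 4.2 (Semialgebraic structure).** Let $\nu\ge3$ be an integer and put $\rho=(\nu-2)/2$. There is a vector $A(\xi)\in\mathbb R^d$, with mean $\mu$ and $\mathrm E\|A\|^\nu<\infty$, and a function $\phi$ such that:

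(a) $\phi(\mu)=\theta$, and $\phi$ is Lipschitz and semialgebraic on a ball about $\mu$ in the affine hull of the support of $A$;

(b) with $\bar A_{m,\tau}=\sum_{j\le m}\omega_jA(\xi_j)/\sum_{j\le m}\omega_j$,

$$\sup_{0\le\tau\le1/2}\Pr\big(|\hat\theta_{m,\tau}-\phi(\bar A_{m,\tau})|>m^{-\nu}\big)=O(m^{-\rho}).$$

Outside the ball, $\phi$ may be any measurable function. Restricting to the affine hull and changing coordinates, we take $\operatorname{Cov}A=I_d$.

The directional derivative $\phi'(\mu;\cdot)$ exists because the difference quotients are bounded and semialgebraic. It is a Hadamard directional derivative because $\phi$ is Lipschitz. Hence Assumption 4.2 implies Assumption 4.1, with $Y=\phi'(\mu;Z)$ and $Z$ standard normal.

### 4.3. Cited results

**Tail bound** [21]. For iid centered real variables $V_j$ and $x>0$, with constants depending only on $\nu$,

$$\Pr\Big(\Big|\sum_{j\le m}V_j\Big|\ge x\Big)\le Cm\,\mathrm E|V_1|^\nu x^{-\nu}+2\exp\Big(-\frac{cx^2}{m\,\mathrm EV_1^2}\Big).\tag{4.1}$$

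**Characteristic functions** [4, Section 9]. Let $V_j\in\mathbb R^D$ be iid and centered, with $\mathrm E\|V_1\|^\nu\le C_0$ and covariance $\Sigma$ having eigenvalues in $[1/3,2]$. Put $W_m=m^{-1/2}\sum_{j\le m}V_j$. Then, for $\|t\|\le c\sqrt m$,

$$\Big|\mathrm Ee^{\mathrm i\langle t,W_m\rangle}-e^{-t^\top\Sigma t/2}\sum_{j=0}^{\nu-3}m^{-j/2}H_j(\mathrm it)\Big|\le Cm^{-\rho}e^{-c\|t\|^2}.\tag{4.2}$$

Here $H_0=1$. For $j\ge1$, $H_j$ is a real polynomial of degree at most $3j$ that vanishes at zero, does not depend on $m$, and has coefficients bounded by $C$. The constants depend only on $\nu,D,C_0$.

**Resolution of singularities** [17]. Let $V$ be an irreducible variety over $\mathbb R$, and let $G$ be a nonzero regular function on $V$ that vanishes on its singular locus. There are a nonsingular variety $\tilde V$ and a proper morphism $\pi:\tilde V\to V$, both over $\mathbb R$, such that $\pi$ is an isomorphism over $\{G\ne0\}$. Near each real point of $\tilde V$, in suitable analytic coordinates, $G\circ\pi$ is a monomial times a nonvanishing analytic function.

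## 5. Main results

### 5.1. General cancellation theorem

The limit law in the following theorem is uniform, so no critical values need to be tabulated. Part 2 requires neither a Gaussian limit nor Cramér's condition.

**Theorem 5.1 (Cancellation to every order).** *Let the data be iid and let the design satisfy (2.1).*

*(1) (Distribution-free limit) Suppose Assumption 4.1 holds, $\tau=0$, $B$ is fixed, and $s_n\to s_\infty$. If $s_\infty>0$ or $Y$ has no atoms, then $R_n\xrightarrow{\rm d}\mathrm{Unif}\{0,\dots,B\}$.*

*(2) (Every order) Suppose Assumption 4.2 holds and $\tau=s$. There is an integer $k_0$, depending on the problem and on $\nu$, such that if $k_n\ge k_0$ for large $n$, then*

$$d_{\rm TV}\big(R_n,\mathrm{Unif}\{0,\dots,B\}\big)\le n^{-(\nu-2)/2+o(1)}.\tag{5.1}$$

*In particular, one design with $k_n\to\infty$ gives (5.1) for every problem and every $\nu$ satisfying Assumption 4.2.*

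*(3) (Oracle equivalence) Suppose either Assumption 4.1 holds and $\tau=0$, or Assumption 4.2 holds and $\tau=s$. Let $s_n\to0$, $B_n\to\infty$, and $j_n/(B_n+1)\to\beta\in(0,1)$. If $Y$ has a unique $(1-\beta)$-quantile $y_{1-\beta}$, then*

$$\sqrt n(\hat\theta_0-\theta)\xrightarrow{\rm d}Y,\qquad \vartheta_{(j_n)}=\hat\theta_0-\frac{y_{1-\beta}}{\sqrt n}+o_p(n^{-1/2}).$$

The proof uses three lemmas. Write

$$Y_0=\sqrt{m_0}(\hat\theta_0-\theta),\qquad Y_{b\ell}=\sqrt{m_\ell}(\hat\theta_{b\ell}-\theta),\qquad \tilde Y=Y_0-s\zeta,$$

and $\lambda_\ell=\sqrt{m_0}-\sqrt{m_\ell}$. Then

$$s\,x_{b\ell}(t)=\lambda_\ell(t-\theta)-\tilde Y+Y_{b\ell}.\tag{5.2}$$

For $0\le\ell\le L$, define $J_\ell(x)=\mathrm EK((Y_{m_\ell,\tau}-x)/s)$. Let $\mathcal G$ be the event that $|\zeta|\le(\log n)^2$ and that $|Y_0|$ and all $|Y_{b\ell}|$ are at most $(\log n)^{2/3}$.

The first lemma reduces the law of the rank to an extrapolation error.

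**Lemma 5.1.** *For large $n$,*

$$d_{\rm TV}\big(R_n,\mathrm{Unif}\{0,\dots,B\}\big)\le(B+1)\Pr(\mathcal G^c)+B\sup_x\Big|J_0(x)-\sum_{\ell=1}^Lc_\ell J_\ell(x)\Big|.$$

*Proof.* We first show that every $C_b$ is strictly increasing on $\mathcal G$. By (5.2),

$$x_{b1}(t)=\frac{\lambda_1}{\lambda_\ell}x_{b\ell}(t)+\frac1s\Big[Y_{b1}-\frac{\lambda_1}{\lambda_\ell}Y_{b\ell}-\Big(1-\frac{\lambda_1}{\lambda_\ell}\Big)\tilde Y\Big].$$

We have $0\le1-\lambda_1/\lambda_\ell\le Q^{-1/2}$. Hence, on $\mathcal G$ and for large $n$,

$$|x_{b1}(t)|\le|x_{b\ell}(t)|+\Delta\quad\text{for all }t,\qquad \Delta:=3(\log n)^{2/3}/s.$$

Since $e^{-|x|}/4\le K'(x)\le e^{-|x|}$ and $\lambda_\ell\le2\lambda_1$, it follows that $\lambda_\ell K'(x_{b\ell})\le8e^\Delta\lambda_1K'(x_{b1})$. Therefore

$$sC_b'(t)\ge\lambda_1K'(x_{b1}(t))\,(1-8e^\Delta\eta_n).$$

The right side is positive for large $n$, because (2.1) and (2.3) give

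$$e^\Delta\eta_n\le4k^2\exp\Big(3(\log n)^{2/3}\log\log n-\frac{(\log n)^{3/4}}{\log\log n}\Big)\to0.$$

Thus, on $\mathcal G$, each $C_b(\theta)$ lies in $[0,1]$ and $R_n$ equals $R_n':=\#\{b:u_b\le C_b(\theta)\}$.

By (5.2), $C_b(\theta)=\sum_\ell c_\ell K((Y_{b\ell}-\tilde Y)/s)$. Given $\tilde Y$, the count $R_n'$ is therefore binomial. Its success probability $\kappa(\tilde Y)$ is the conditional mean of $C_1(\theta)$ clipped to $[0,1]$. Clipping changes $C_1(\theta)$ by at most $\eta_n\le1$, and only on $\mathcal G^c$. Consequently,

$$\mathrm E\Big|\kappa(\tilde Y)-\sum_\ell c_\ell J_\ell(\tilde Y)\Big|\le\Pr(\mathcal G^c).$$

The function $J_0(x)=\Pr(\tilde Y\ge x)$ is continuous, so $J_0(\tilde Y)$ is exactly uniform on $(0,1)$. A binomial count with a uniform success probability is uniform on $\{0,\dots,B\}$. Finally, binomial laws with $B$ trials and success probabilities $a,a'$ differ by at most $B|a-a'|$ in total variation. Adding the errors proves the lemma. □

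The next lemma describes how a semialgebraic function looks under magnification.

**Lemma 5.2.** *Let $\Phi$ be continuous and semialgebraic on a closed ball $\mathcal O\subset\mathbb R^D$ about the origin. There are a finite set $\mathcal E_0\subset\mathbb Q_{>0}\times\mathbb Z_{\ge0}$ and constants $M,C$ with the following property. For every Schwartz function $f$ on $\mathbb R^{D+1}$, there are coefficients $a_0(f)$ and $a_{\gamma,i}(f)$ such that, for $0<h\le1$,*

$$\Big|\int_{hz\in\mathcal O}f\Big(z,\frac{\Phi(hz)}h\Big)dz-a_0(f)-\sum_{(\gamma,i)\in\mathcal E_0}a_{\gamma,i}(f)h^\gamma(\log h)^i\Big|\le C\|f\|_Mh^\nu.$$

*Proof. Step 1: monomial coordinates.* Let $\Gamma$ be the graph of $\Phi$, with points $v=(x,y)$. Membership in $\Gamma$ is determined by the signs of finitely many pairwise non-proportional irreducible polynomials $P_i$. Since $\Gamma$ has empty interior, it lies in the union of their zero sets.

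If $P_i$ does not involve $y$, or divides $\|v\|^2$, its real zero set projects to a null set of $x$, and we ignore that zero set. For each remaining $P_i$, put

$$V=\{P_i=0\},\qquad G=\|v\|^2\,\partial_yP_i\prod_{j\ne i}P_j.$$

The polynomials $P_i$ and $G$ are coprime. Their resultant in $y$ is thus nonzero, so their common zeros project to a null set. The sets $\Gamma\cap V\cap\{G\ne0\}$, one for each such $i$, are disjoint, and their projections cover almost all of $\mathcal O$.

Apply resolution of singularities to $(V,G)$. The set of real points above $\Gamma\cap V$ is compact. Cover it by finitely many coordinate cubes $(-1,1)^D$ such that, near each closed cube, every factor of $G\circ\pi$ is a monomial times a nonvanishing function. This has three consequences.

- Each $P_j\circ\pi$ has constant sign on each open orthant. Such an orthant therefore maps either into $\Gamma$ or into its complement.
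- The Jacobian $\det(\partial x/\partial t)$ has constant sign on each open orthant. Indeed, there $\pi$ is a local isomorphism and $\partial_yP_i\ne0$, so the Jacobian does not vanish.
- The nonnegative function $\|\pi(t)\|^2$ equals $t^{2a}$ times a positive function, for some multi-index $a$. Each component of $\pi$ is analytic and $O(|t^a|)$, hence divisible by $t^a$. Thus $\pi(t)=t^aw(t)$, with $w$ analytic and nowhere zero.

Projection to $x$ is injective on $\Gamma$. Using a partition of unity, changing variables, and reflecting orthants, we can therefore write $\int_{\mathcal O}f(x/h,\Phi(x)/h)\,dx$ as a finite sum of integrals

$$I(h)=\int_{(0,1)^D}f\big(t^aw(t)/h\big)\,\chi(t)\,dt.$$

Here $w$ and $\chi$ are smooth on $[0,1]^D$, $w$ is nowhere zero, and $\chi$ vanishes near the faces $t_i=1$. None of $a,w,\chi$ depends on $f$.

*Step 2: Mellin transform.* Put $N=\nu+D+2$. If $a=0$, then $|I(h)|\le C\|f\|_Nh^N$. Suppose $a\ne0$, and for $\operatorname{Re}\sigma>0$ define

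$$\tilde f(\sigma,t)=\int_0^\infty u^{\sigma-1}f(uw(t))\,du.$$

This function is holomorphic in $\sigma$ and smooth in $t$. On each closed vertical strip in $\{\operatorname{Re}\sigma>0\}$, any fixed $t$-derivative is bounded by $C\|f\|_M$ for suitable $M$.

For $0<\operatorname{Re}\sigma<1/\max_ia_i$, Fubini's theorem gives

$$\mathcal M(\sigma):=\int_0^\infty h^{-\sigma-1}I(h)\,dh=\int t^{-\sigma a}\tilde f(\sigma,t)\chi(t)\,dt.$$

Integrate by parts $Na_i$ times in each $t_i$. The boundary terms vanish, leaving

$$\mathcal M(\sigma)=\prod_{i=1}^D\prod_{j=1}^{Na_i}\frac1{a_i\sigma-j}\ \int t^{(N-\sigma)a}\,\partial_t^{Na}(\tilde f\chi)\,dt.$$

This continues $\mathcal M$ meromorphically to $0<\operatorname{Re}\sigma<N$. Its poles have order at most $D$ and lie in a finite set of rationals independent of $f$. On closed substrips, away from these points, $|\mathcal M(\sigma)|\le C\|f\|_M(1+|\sigma|)^{-2}$.

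Since $I$ is continuous, Mellin inversion gives $I(h)=(2\pi\mathrm i)^{-1}\int h^\sigma\mathcal M(\sigma)\,d\sigma$ along a vertical line in the initial strip. Move the line to an irrational abscissa in $(N-2,N-1)$. The residues are combinations of terms $h^\gamma(\log h)^i$ with rational $\gamma$. The remaining integral is at most $C\|f\|_Mh^{\nu+D}$.

Sum over the cubes and divide by $h^D$. This expands the integral in the lemma with the required remainder. That integral is bounded by $\int\sup_y|f(z,y)|\,dz$, uniformly in $h$. Hence terms with a negative exponent, or with exponent zero and a positive power of $\log h$, have zero coefficient. □

We now transfer this expansion to the estimators.

**Lemma 5.3.** *Under Assumption 4.2 there is a finite set $\mathcal E\subset\mathbb Q_{>0}\times\mathbb Z_{\ge0}$ such that, uniformly in $x\in\mathbb R$ and $s\in[1/\log m,1/2]$,*

$$\mathrm EK\Big(\frac{Y_{m,s}-x}s\Big)=a_0(x,s)+\sum_{(\gamma,i)\in\mathcal E}a_{\gamma,i}(x,s)\frac{(\log m)^i}{m^\gamma}+O\big(m^{-\rho}(\log m)^C\big).\tag{5.3}$$

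*The coefficients do not depend on $m$. Uniformly in the same $s$,*

$$\Pr\big(|Y_{m,s}|>(\log m)^{2/3}\big)=O(m^{-\rho}).\tag{5.4}$$

*If $s\to0$ as $m\to\infty$, then $Y_{m,s}\xrightarrow{\rm d}Y$.*

*Proof. Step 1: reduction to a sum.* Put $h=m^{-1/2}$, $D=d+1$, and

$$V_j=\big(v_j,\ \omega_j(A(\xi_j)-\mu)\big),\qquad W_m=h\sum_{j\le m}V_j,\qquad S=\operatorname{diag}(s,I_d).$$

The $V_j$ are centered, have uniformly bounded $\nu$th moments, and have covariance $\operatorname{diag}(1/3,(1+s^2/3)I_d)$. Applying (4.1) to each coordinate gives

$$\Pr\big(\|W_m\|>(\log m)^{3/5}\big)=O(m^{-\rho}),\tag{5.5}$$

uniformly in $s\in[0,1/2]$.

On a small closed ball $\mathcal O\subset\mathbb R\times\mathbb R^d$ about the origin, define

$$\Phi(z',z'')=\phi\Big(\mu+\frac{z''}{1+z'}\Big)-\theta.$$

This function is semialgebraic and Lipschitz, vanishes at zero, and does not depend on $s$. Extend it to a Lipschitz function on $\mathbb R^D$, with constant $\Lambda$. By (5.5) and Assumption 4.2(b), outside an event of probability $O(m^{-\rho})$,

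$$\big|Y_{m,s}-h^{-1}\Phi(hSW_m)\big|\le m^{1/2-\nu}.\tag{5.6}$$

Together, (5.5) and (5.6) prove (5.4). If $s\to0$, Lyapunov's central limit theorem gives $SW_m\xrightarrow{\rm d}(0,Z)$. Hadamard directional differentiability then proves the last assertion.

*Step 2: a density approximation.* For $t=(t',t'')$, conditioning on $\xi_1$ gives

$$|\mathrm Ee^{\mathrm i\langle t,V_1\rangle}|\le\mathrm E\big|\operatorname{sinc}\big(t'+s\langle t'',A-\mu\rangle\big)\big|,$$

where $\operatorname{sinc}x=\sin x/x$ satisfies $|\operatorname{sinc}x|\le1-c\min(1,x^2)$. The function $u\mapsto\mathrm E\min(1,\langle u,(1,A-\mu)\rangle^2)$ is continuous and positive on the unit sphere. By scaling, it is at least $c\min(1,\|u\|^2)$ everywhere. Taking $u=(t',st'')$ yields

$$|\mathrm Ee^{\mathrm i\langle t,V_1\rangle}|\le1-c\min(1,s^2\|t\|^2).\tag{5.7}$$

Let $q_m$ be the density of $W_m+m^{-\nu}Z_D$, with $Z_D$ an independent standard normal vector. Let $\tilde q_m=\sum_{j=0}^{\nu-3}h^je_{j,s}$ be the inverse Fourier transform of the approximation in (4.2). The functions $e_{j,s}$ do not depend on $m$, and each of their Schwartz seminorms is bounded uniformly in $s$.

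Use Fourier inversion, with (4.2) for $\|t\|\le c\sqrt m$ and (5.7) elsewhere. Since $s\ge1/\log m$,

$$\|q_m-\tilde q_m\|_\infty\le Cm^{-\rho}+Cm^{\nu D}e^{-cs^2m}+Cm^{-2\nu}=O(m^{-\rho}).$$

Outside the ball of radius $\log m$, both $q_m$ and $|\tilde q_m|$ have integral $O(m^{-\rho})$, by (5.5) and Gaussian decay. Hence

$$\|q_m-\tilde q_m\|_{L^1}=O\big(m^{-\rho}(\log m)^D\big).\tag{5.8}$$

*Step 3: the expansion.* Put $K_x(y)=K((y-x)/s)$. The map $w\mapsto K_x(\Phi(hSw)/h)$ is bounded by one and has Lipschitz constant at most $\Lambda/s$. Apply (5.6) and (5.8), and substitute $z=Sw$. Up to the error allowed in (5.3), $\mathrm EK_x(Y_{m,s})$ equals

$$\sum_{j=0}^{\nu-3}h^j\int_{hz\in\mathcal O}K_x\big(\Phi(hz)/h\big)\,s^{-1}e_{j,s}(S^{-1}z)\,dz.$$

The omitted region has $\|w\|\ge c\sqrt m$ and contributes an exponentially small amount.

Choose a smooth compactly supported function $\chi_0$ equal to one on $[0,\Lambda^2]$. Since $|\Phi(hz)/h|\le\Lambda\|z\|$, the $j$th integral is that of Lemma 5.2 with

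$$f(z,y)=K_x(y)\,s^{-1}e_{j,s}(S^{-1}z)\,\chi_0\Big(\frac{y^2}{1+\|z\|^2}\Big).$$

This function does not depend on $m$. On its support $|y|\le C(1+\|z\|)$, and $\|S^{-1}z\|\ge\|z\|$. Therefore $\|f\|_M\le Cs^{-M-1}$, uniformly in $x$. Lemma 5.2 now gives (5.3). The set $\mathcal E$ depends only on $\Phi$ and $\nu$. □

*Proof of Theorem 5.1.* We begin with Part 2. For every real $\gamma$, (2.2) gives

$$m_0^{-\gamma}-\sum_{\ell=1}^Lc_\ell m_\ell^{-\gamma}=m_0^{-\gamma}\,\Pi(Q^\gamma).\tag{5.9}$$

The right side vanishes at $\gamma=0$. At a positive rational $\gamma=a/b$, it has a zero of order at least $\lfloor k/\max(a,b)\rfloor$, because each pair $(ja,jb)$ with entries at most $k$ contributes a vanishing factor.

Choose $k_0$ so that this order exceeds $i$ for every $(\gamma,i)\in\mathcal E$ and every $k\ge k_0$. Differentiating (5.9) $i$ times in $\gamma$ shows that

$$\sum_{\ell=1}^Lc_\ell\frac{(\log m_\ell)^i}{m_\ell^\gamma}=\frac{(\log m_0)^i}{m_0^\gamma},\qquad(\gamma,i)\in\mathcal E.$$

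For large $n$, we have $s\ge1/\log m_L$, so Lemma 5.3 applies at every $m_\ell$ with the same coefficients. All explicit terms of (5.3) cancel in $J_0-\sum_\ell c_\ell J_\ell$. Since $\sum_\ell|c_\ell|\le2$ and $m_L=n^{1-o(1)}$,

$$\sup_x\Big|J_0(x)-\sum_\ell c_\ell J_\ell(x)\Big|\le n^{-\rho+o(1)}.$$

By (5.4) and a union bound,

$$\Pr(\mathcal G^c)\le C(BL+1)m_L^{-\rho}+2e^{-(\log n)^2}=n^{-\rho+o(1)}.$$

Lemma 5.1 proves (5.1).

For Parts 1 and 3, put $\tilde Y_b=Y_{b1}-s\,x_{b1}(\vartheta_b)$. By (5.2),

$$\lambda_1(\vartheta_b-\theta)=\tilde Y-\tilde Y_b.\tag{5.10}$$

Also $|K(x_{b1}(\vartheta_b))-u_b|\le\eta_n$, so $x_{b1}(\vartheta_b)-K^{-1}(u_b)\to0$ in probability.

Under the hypotheses of Part 1, the variables $\tilde Y,\tilde Y_1,\dots,\tilde Y_B$ thus converge jointly to iid copies of $Y-s_\infty\zeta$, where $\zeta$ is independent of $Y$. That law has no atoms. By (5.10), $R_n=\#\{b:\tilde Y_b\ge\tilde Y\}$, and its limit is uniform by exchangeability.

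Under the hypotheses of Part 3, both $Y_0$ and $Y_{11}$ converge in law to $Y$, by Assumption 4.1 or Lemma 5.3. The $Y_{b1}$ are iid. For each $\varepsilon>0$, the expected fraction of indices with $|\tilde Y_b-Y_{b1}|>\varepsilon$ tends to zero. The empirical law of the $\tilde Y_b$ therefore converges weakly, in probability, to the law of $Y$. Their $j_n$th largest value converges in probability to $y_{1-\beta}$. Now use (5.10), $\tilde Y=Y_0+o_p(1)$, and $\lambda_1\sim\sqrt{m_0}\sim\sqrt n$. □

### 5.2. Confidence interval construction

The ordered replicates are the confidence bounds.

**Corollary 5.1.** *Under the hypotheses of Theorem 5.1(2), uniformly in $1\le j\le B$,*

$$\Big|\Pr(\theta\le\vartheta_{(j)})-\frac j{B+1}\Big|\le n^{-(\nu-2)/2+o(1)}.$$

*For $i<j$, the interval $[\vartheta_{(i)},\vartheta_{(j)}]$ has coverage $(j-i)/(B+1)$ with an error of the same order.*

*Proof.* The event $\vartheta_b=\theta$ requires $u_b=C_b(\theta)$ and so has probability zero. Apart from such events, $\theta\le\vartheta_{(j)}$ is equivalent to $R_n<j$. Apply (5.1). □

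Any level $\beta$ with $1\le\beta(B+1)\le B$ is obtained by taking $j=\lfloor\beta(B+1)+u\rfloor$, with $u$ an independent uniform variable.

For $\theta=f_0(\bar x)-p^*$, this bounds the optimality gap directly. It needs neither a dual candidate nor the union bound used in [8, Corollary 5.1(3)]. For a feasible $\bar x$, replacing a negative upper bound by zero changes the coverage only when $\bar x$ is optimal, in which case the coverage becomes one.

### 5.3. Convexity alone gives no rate

Let $G$ be a distribution function supported on $[0,1]$, with a jump at every rational in $(0,1)$, and let $G^{-1}$ be its quantile function. Consider the convex program

$$\min_{0\le x\le1}\ \mathrm E\Big[\int_0^xG^{-1}(u)\,du-x\xi'+\xi''\Big],\qquad(\xi',\xi'')\sim N(\mu,I_2).$$

For $\mu\in\Omega:=(0,1)\times\mathbb R$, its value is $p^*(\mu)=\mu_2-\int_0^{\mu_1}G(u)\,du$. The following proof combines Baire's theorem with an analyticity argument of the kind used in [1, 16].

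**Theorem 5.2 (No rate under convexity alone).** *Fix $\alpha\in(0,1)$ and a positive sequence $\delta_n\to0$. No sequence of intervals $I_n=[\underline\theta_n,\overline\theta_n]$, even if randomized, has both of the following properties at every $\mu\in\Omega$:*

*(a) both endpoints equal $p^*(\mu)+O_p(n^{-1/2})$;*

*(b) $\Pr_\mu(p^*(\mu)\in I_n)=1-\alpha+O(\delta_n)$, where the constant may depend on $\mu$.*

*Proof.* Suppose such intervals exist. For a positive integer $M$, let $\Omega_M$ consist of those $\mu$ for which

$$\Pr_\mu\Big(\sqrt n\sup_{t\in I_n}|t-p^*(\mu)|>M\Big)\le\frac{1-\alpha}2\quad\text{for all }n\ge M.$$

These sets are closed in $\Omega$ by Fatou's lemma, and they cover $\Omega$ by (a). By Baire's theorem, some $\Omega_M$ contains an open ball.

Take a nondegenerate compact arc of a level curve $\{p^*=\theta_0\}$ inside this ball. The functions $\beta_n(\mu)=\Pr_\mu(\theta_0\in I_n)$ are continuous. By (b), the closed sets

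$$\{\mu:|\beta_n(\mu)-(1-\alpha)|\le M'\delta_n\text{ for all }n\ge M'\},\qquad M'=1,2,\dots,$$

cover the arc. A second application of Baire's theorem gives a subarc on which $\beta_n\to1-\alpha$ uniformly.

Choose an interior point $\mu^0$ of this subarc with $\mu^0_1$ rational. Let $e=(1,G(\mu_1^0+))$ be the right tangent there, and put $b_n(z)=\beta_n(\mu^0+ze/\sqrt n)$. With $Z=\sqrt n(\bar\xi_n-\mu^0)$,

$$b_n(z)=\mathrm E_{\mu^0}\Big[\mathbf 1\{\theta_0\in I_n\}\exp\big(z\langle e,Z\rangle-z^2\|e\|^2/2\big)\Big].$$

This formula extends $b_n$ to an entire function bounded by $\exp((\operatorname{Im}z)^2\|e\|^2/2)$.

For $z>0$, the point $\mu^0+ze/\sqrt n$ is within $o(n^{-1/2})$ of the subarc. Gaussian $n$-samples whose means differ by $o(n^{-1/2})$ are at total variation distance $o(1)$. Thus $b_n(z)\to1-\alpha$ for all $z>0$. Vitali's theorem extends this convergence to every complex $z$.

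For $z<0$, however,

$$\sqrt n\,\big|p^*(\mu^0+ze/\sqrt n)-\theta_0\big|\to|z|\big(G(\mu_1^0+)-G(\mu_1^0-)\big).$$

Choose $z$ so that this limit exceeds $M$. The definition of $\Omega_M$ then gives $b_n(z)\le(1-\alpha)/2$ for large $n$, a contradiction. □

## 6. Example problem classes

### 6.1. Semialgebraic programs

The first class allows estimated constraints and non-unique primal and dual solutions.

**Proposition 6.1.** *Let $\mathcal D$ be compact, convex, and semialgebraic. Suppose $f_i(x)=\Psi_i(x,\mathrm EA(\xi))$ for $i=0,\dots,r$, where $\mathrm E\|A\|^\nu<\infty$. For $a$ in a ball about $\mu=\mathrm EA$ in the affine hull of the support of $A$, suppose each $\Psi_i(x,a)$ is continuous and semialgebraic in $(x,a)$, convex in $x$, and Lipschitz in $a$ uniformly in $x$. If Slater's condition holds, then all four targets satisfy Assumption 4.2.*

*Proof.* Let $\phi(a)$ be the target with $\mu$ replaced by $a$. It is semialgebraic. We have $\hat\theta_{m,\tau}=\phi(\bar A_{m,\tau})$ whenever $\bar A_{m,\tau}$ lies in a sufficiently small ball about $\mu$. Since the weights are at least $1/2$,

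$$\|\bar A_{m,\tau}-\mu\|\le2m^{-1/2}\|W_m\|.\tag{6.1}$$

Thus (5.5) gives part (b) of the assumption.

The primal and dual values are clearly Lipschitz in $a$. For the optimal value, let $\Lambda$ be a common Lipschitz constant of the $\Psi_i$. Shrink the ball so that a Slater point $x_0$ has $\Psi_i(x_0,a)\le-\delta<0$ for all $i\ge1$, and so that $t:=\Lambda\|a-a'\|/\delta\le1$ for any two of its points $a,a'$.

If $x$ is optimal at $a$, convexity shows that $(1-t)x+tx_0$ is feasible at $a'$. Its objective value there is at most $\phi(a)+Ct+\Lambda\|a-a'\|$. Interchanging $a$ and $a'$ shows that $\phi$ is Lipschitz. The gap is a difference of two such functions. □

Subject to the compactness and Slater conditions, the proposition covers linear, convex quadratic, second-order cone, and semidefinite programs whose coefficients are expectations.

It also covers two-stage linear programs with finitely many scenarios and finite recourse cost on $\mathcal D$, under an expectation or conditional value-at-risk objective. There $A$ is the vector of scenario indicators, so the coverage error is smaller than every power of $n$.

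### 6.2. Smooth programs with a flat minimum

The remainder allowed in Assumption 4.2(b) admits objectives that are not semialgebraic.

**Proposition 6.2.** *Let $\mathcal X$ be known, closed, convex, and semialgebraic, and let $f_0=\mathrm EF_0(\cdot,\xi)$ with $F_0(\cdot,\xi)$ convex. Suppose that, on a fixed ball about a solution $x^*$:*

*(a) $F_0(\cdot,\xi)$ is infinitely differentiable, and the supremum of the absolute value of each derivative, including that of order zero, has a finite $\nu$th moment;*

*(b) $f_0(x)-p^*\ge c_0\|x-x^*\|^\kappa$ for $x\in\mathcal X$, with some $c_0>0$ and $\kappa\ge1$.*

*Then $p^*$ satisfies Assumption 4.2. So does $f_0(\bar x)-p^*$ if $\mathrm E|F_0(\bar x,\xi)|^\nu<\infty$.*

*Proof.* Fix an integer $N>3\kappa\nu$. Let $A(\xi)$ list the Taylor coefficients of $F_0(\cdot,\xi)$ at $x^*$ through order $N$, and let $T(x,a)$ be the Taylor polynomial with coefficients $a$. On the ball,

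$$|F_0(x,\xi)-T(x,A(\xi))|\le M(\xi)\|x-x^*\|^{N+1},\qquad\mathrm EM^\nu<\infty.$$

Put $M_0=3(\mathrm EM+1)$. Take a smaller closed ball $\mathcal B$ about $x^*$, of radius at most $\min(1,c_0/(4M_0))$. The function $\phi(a)=\min_{\mathcal X\cap\mathcal B}T(\cdot,a)$ is Lipschitz and semialgebraic. By (b) and the choice of radius, $\phi(\mu)=p^*$.

By (4.1), (5.5), and (6.1), outside an event of probability $O(m^{-\rho})$, the weighted mean of $M$ is at most $M_0$ and $\|\bar A_{m,\tau}-\mu\|\le m^{-1/3}$. Let $F$ be either the weighted sample objective or $T(\cdot,\bar A_{m,\tau})$. Then

$$F(x)-F(x^*)\ge\tfrac12c_0\|x-x^*\|^\kappa-Cm^{-1/3},\qquad x\in\mathcal X\cap\mathcal B.$$

Both functions are therefore minimized over $\mathcal X\cap\mathcal B$ within distance $Cm^{-1/(3\kappa)}$ of $x^*$. For large $m$ these minimizers are interior to $\mathcal B$, so convexity makes the sample minimizer global. The two minimum values differ by at most $Cm^{-(N+1)/(3\kappa)}$, which is less than $m^{-\nu}$ for large $m$.

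For the gap, append $F_0(\bar x,\xi)$ to $A(\xi)$. □

## 7. Concluding remarks and future research

The theorem of Chu, Hunter, and Pasupathy cancels one unknown variance. Under Assumption 4.2, the procedure given here cancels an unknown, possibly non-Gaussian limit law, together with its correction terms up to order $n^{-(\nu-2)/2}$.

The result has three limitations. First, the guarantee is for each fixed problem, and Theorem 5.2 rules out even a pointwise rate over all convex programs. Second, the batch sizes were chosen to make the proof work for all rational exponents at once, and the bounds take effect only at very large $n$. We make no claim about moderate samples. Third, we have not verified Assumption 4.2 for nonsmooth losses with continuous distributions, such as general two-stage recourse functions. The proof of Theorem 5.1(2) uses that assumption only through (5.3) and (5.4), so establishing those two estimates would extend the theorem to such problems.
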